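# Efficient and adaptive estimation of the Conditional Tail Expectation at the boundary of infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Conditional Tail Expectation (CTE) of a Pareto-type loss is usually estimated empirically when the extreme value index $\gamma$ is below $1/2$, and by extrapolation when it is above. We ask what is optimal at the boundary. We work on Hall–Welsh classes with second order parameter $\rho<0$, with $\gamma$ equal to $1/2$ or in a slowly shrinking neighbourhood of it. At $\gamma=1/2$, the minimax asymptotic variance is $1/(1-2\rho)$ times that of the empirical CTE. The estimator of Necir *et al.* (2010) attains it. The reduced-bias estimator of Deme *et al.* (2015) attains it on a larger class, which allows an extra term of known exponent. We then find the exact cost of knowing only that $\rho$ lies in a compact interval, when the error probability tends to zero. This cost is an explicit factor, which lies between 1 and 2 at $\gamma=1/2$. Finally, at $\gamma=1/2$ and for vanishing error probabilities, one inequality characterizes the error bounds that a single estimator can satisfy for several values of $\rho$ and several confidence levels.

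**Keywords:** Adaptive estimation, bias correction, conditional tail expectation, heavy-tailed distribution, minimax constant.

## 1 Introduction

The capital held against a random loss $X$ is commonly set by a risk measure. Let $X$ have a continuous distribution function $F$, a quantile function $Q$ and a finite mean. Its Conditional Tail Expectation at a fixed level $\alpha\in(0,1)$ is
$$\mathbb C_\alpha=\mathbb E(X\mid X>Q(\alpha))=\frac1{1-\alpha}\int_\alpha^1Q(s)\,ds .$$
We observe $n$ independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, empirical distribution function $F_n$ and empirical quantile function $Q_n$. Replacing $Q$ by $Q_n$ gives the empirical CTE. When the variance is finite, it is asymptotically normal (Brazauskas *et al.*, 2008). See Beare and Kaji (2026) for the corresponding efficiency theory.

Suppose now that $\mathbb U(t)=Q(1-1/t)$ is regularly varying with index $\gamma$. For $\gamma\in(1/2,1)$ the variance is infinite. Put
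$$H_\beta=\frac1k\sum_{j=1}^k\Big(\frac j{k+1}\Big)^{\beta}j\,(\log X_{n-j+1,n}-\log X_{n-j,n}),\qquad \beta\ge0,$$
so that $H_0$ is the Hill estimator. Following the estimator of the mean due to Peng (2001), Necir *et al.* (2010) studied
$$\widetilde{\mathbb C}(k)=\frac1{1-\alpha}\left\{\int_\alpha^{1-k/n}Q_n(s)\,ds+\frac kn\,\frac{X_{n-k,n}}{1-H_0}\right\}.\tag{1}$$
Deme *et al.* (2015) removed its leading bias. Given an exponent $\rho_*<0$, their estimator $\widetilde{\mathbb C}^{LS}(k)$ replaces $1/(1-H_0)$ in (1) by
$$\frac1{1-\widehat\gamma^{LS}}\Big(1+\frac{\widehat A}{1-\widehat\gamma^{LS}-\rho_*}\Big),\tag{2}$$
where
$$\widehat A=\frac{(1-2\rho_*)(1-\rho_*)^2}{\rho_*^2}\Big(H_{-\rho_*}-\frac{H_0}{1-\rho_*}\Big),\qquad \widehat\gamma^{LS}=H_0-\frac{\widehat A}{1-\rho_*}.$$
When $\rho_*$ is the true second order parameter, they obtained the asymptotic variances
$$\frac{\gamma^4}{(2\gamma-1)(1-\gamma)^4}\qquad\text{and}\qquad\frac{\gamma^4}{(2\gamma-1)(1-\gamma)^4}\Big(\frac{\gamma-\rho_*}{1-\gamma-\rho_*}\Big)^2 .$$
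Both expressions diverge at $\gamma=1/2$, a case which that paper mentions and leaves aside. Their ratio, however, tends to one, so the correction appears to become free. The empirical CTE is also asymptotically normal at this point. Which of the three estimators is then the best, and can any estimator do better?

Asymptotic normality at the boundary is not new: the theorem of Peng (2001) for the mean covers it. The optimality results known to us concern other problems. For estimating $\gamma$, Hall and Welsh (1984) found the minimax rate and Drees (2001) gave minimax risk bounds. Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed, up to constants, that an unknown $\rho$ costs a power of $\log\log n$. For the mean, Catoni (2012) and van Parys and Zwart (2026) obtained sharp constants on moment classes, and Dang *et al.* (2023) obtained distribution-dependent bounds up to constants. Those results on the mean use no second order information on the tail.

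This paper has two aims. The first is to find the exact minimax error near $\gamma=1/2$, and to show that (1) and its reduced-bias version attain it. The second is to find the exact cost of not knowing $\rho$, together with an estimator that pays no more. The results are stated in Section 2 and illustrated in Section 3. Section 4 contains the proofs.

## 2 Main results

We judge an estimator by the error that it exceeds with probability at most $\delta=\delta_n\in(0,1/e]$. Put
$$x=\log(1/\delta),\qquad N=n/x,\qquad z_\delta=\Phi^{-1}(1-\delta/2),$$
where $\Phi$ is the standard normal distribution function. Throughout, we assume that $N\to\infty$. Thus $\delta$ may be fixed, or may tend to zero at any subexponential speed. The index $\gamma$ ranges over
$$\Gamma_n=[\tfrac12-d_n,\tfrac12+d_n],\qquad\text{where } d_n\ge0\text{ and } d_n\log\log N\to0 .$$
Fix $M>0$. We use the following quantile version of the condition of Hall and Welsh (1984).

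**Condition $(\mathcal H_\rho)$.** *$F$ is continuous and there exist $c>0$ and $\gamma\in\Gamma_n$ such that*
$$\Big|\frac{\mathbb U(t)}{ct^\gamma}-1\Big|\le Mt^{\rho}\qquad\text{for all }t>1 .$$

For $\rho<0$, let $\mathcal F_n(\rho)$ be the class of such $F$. These classes increase with $\rho$. A continuous nonnegative loss with $\gamma=1/2$ satisfies $(\mathcal H_\rho)$ for some $M$ if it satisfies the second order condition of Deme *et al.* (2015) with $A(t)=O(t^\rho)$.

For a given $\rho_*\le\rho/2$, let $\mathcal F_n^*(\rho)$ be the larger class in which the inequality is replaced by
$$\Big|\frac{\mathbb U(t)}{ct^\gamma}-1-bt^{\rho_*}\Big|\le Mt^\rho\qquad\text{for some }|b|\le M\text{ and all }t>1 .$$

The normalized error of an estimator $T$ is
$$\Delta_n(T)=\frac{(1-\alpha)\sqrt n}{c}\,(T-\mathbb C_\alpha).$$
Finally, put
$$\tau(\rho)=\frac1{1-2\rho},\qquad k_n(\rho)=\lceil nN^{-\tau(\rho)}\rceil,\qquad u=(2\gamma-1)\log N,$$
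$$\sigma_n^2(\rho)=\int_1^{N^{\tau(\rho)}}s^{2\gamma-2}\,ds=\log N\int_0^{\tau(\rho)}e^{us}\,ds .$$
The quantities $u$ and $\sigma_n(\rho)$ depend on $F$ through $\gamma$. None of the estimators below uses $c$, $\gamma$ or $M$. An estimator is set to zero whenever its formula is undefined.

### 2.1 Efficiency of the CTE estimators

**Theorem 1.** *Let $\rho<0$ and $T=\widetilde{\mathbb C}(k_n(\rho))$. For every $\varepsilon>0$ and all large $n$,*
$$\sup_{F\in\mathcal F_n(\rho)}\mathbb P_F\big(|\Delta_n(T)|>(1+\varepsilon)z_\delta\,\sigma_n(\rho)\big)\le\delta .$$
*If $\delta$ is fixed, then $\Delta_n(T)/\sigma_n(\rho)\xrightarrow{\mathcal D}\mathcal N(0,1)$ uniformly on $\mathcal F_n(\rho)$. If $\rho_*\le\rho/2$, both statements also hold for $T=\widetilde{\mathbb C}^{LS}(k_n(\rho))$ on $\mathcal F_n^*(\rho)$.*

The constant cannot be improved, even when $c$ and $\gamma$ are known.

**Theorem 2.** *Let $\rho<0$, $\gamma_n\in\Gamma_n$ and $\varepsilon\in(0,1)$. For all large $n$ and every estimator $T$, there is an $F\in\mathcal F_n(\rho)$, with $c=1$ and $\gamma=\gamma_n$, such that*
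$$\mathbb P_F\big(|\Delta_n(T)|>(1-\varepsilon)z_\delta\,\sigma_n(\rho)\big)>\delta .$$

**Corollary 1.** *Let $\delta$ be fixed, and let $F$ be a fixed distribution satisfying $(\mathcal H_\rho)$ with $\gamma=1/2$. Then $\Delta_n(T)/\sqrt{\log n}$ converges in distribution to $\mathcal N(0,1)$ for the empirical CTE, and to $\mathcal N(0,1/(1-2\rho))$ for $\widetilde{\mathbb C}(k_n(\rho))$.*

At the boundary, $\rho$ therefore determines the optimal variance and has no effect on the rate. The empirical CTE has the optimal rate, but its efficiency is only $1/(1-2\rho)$.

### 2.2 Adaptation to the second order parameter

Assume now that we only know that $\rho\in[\underline\rho,\overline\rho]$, where $\underline\rho<\overline\rho<0$. With $u_+=\max(u,0)$, define
$$\ell=\log(1+u_+),\qquad K_n=\frac{\sqrt{2x}+\sqrt{2(x+\ell)}}{1+\sigma_n(\underline\rho)/\sigma_n(\overline\rho)} .$$
We show that $K_n$ takes the place of $z_\delta$.

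The estimator scans the plot $k\mapsto\widetilde{\mathbb C}(k)$ from large to small $k$, and moves only as much as is needed to stay in a band around the plot. Fix an integer $D\ge1$.

1. With $k=k_n(\overline\rho)$, let $\widehat\gamma=H_0$ and $\widehat c=X_{n-k,n}(k/n)^{\widehat\gamma}$. A hat on $u$, $\ell$, $\sigma_n$ or $K_n$ means that $\gamma$ is replaced by $\widehat\gamma$.
2. Let $m=D\lceil1+\widehat u_+\rceil$. Choose $\underline\rho=\rho_0<\dots<\rho_m=\overline\rho$ with the $\tau(\rho_j)$ equally spaced. Put $\widetilde{\mathbb C}_j=\widetilde{\mathbb C}(k_n(\rho_j))$ and
$$w_j=\Big(1+\frac1D\Big)\frac{\widehat c}{(1-\alpha)\sqrt n}\Big(\sqrt{2(x+\widehat\ell)}\;\widehat\sigma_n(\rho_j)-\widehat K_n\widehat\sigma_n(\underline\rho)\Big)_+ .$$
3. Let $T_0=\widetilde{\mathbb C}_0$. For $j=1,\dots,m$, let $T_j$ be the point of $[\widetilde{\mathbb C}_j-w_j,\widetilde{\mathbb C}_j+w_j]$ nearest to $T_{j-1}$. The estimator is $\widetilde{\mathbb C}^{ad}=T_m$.

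Comparing nested estimators is the idea of Lepski (1990). For two estimators, step 3 is the soft-thresholding compromise studied by Bickel (1984).

**Theorem 3.** *Let $\Gamma_n'\subset\Gamma_n$ be nonempty sets on which $x+\ell\to\infty$ uniformly; if $\delta\to0$, one may take $\Gamma_n'=\Gamma_n$. Let $\varepsilon\in(0,1)$.*

*(i) If $D$ is large enough, then for all large $n$,*
$$\mathbb P_F\big(|\Delta_n(\widetilde{\mathbb C}^{ad})|>(1+\varepsilon)K_n\sigma_n(\rho)\big)\le\delta$$
*for every $\rho\in[\underline\rho,\overline\rho]$ and every $F\in\mathcal F_n(\rho)$ with $\gamma\in\Gamma_n'$.*

*(ii) For all large $n$, no estimator has this property with $1-\varepsilon$ in place of $1+\varepsilon$. This remains true if the property is only required for $c=1$ and for one given $\gamma_n\in\Gamma_n'$.*

The exact cost of not knowing $\rho$ is thus the factor $K_n/z_\delta$. Direct substitution gives its behaviour across the boundary.

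**Corollary 2.** *If $\delta\to0$, then*
$$\frac{K_n}{z_\delta}\sim\begin{cases}1&\text{if }u\to-\infty,\\[4pt] \dfrac{2}{1+\sqrt{(1-2\overline\rho)/(1-2\underline\rho)}}&\text{if }u\to0,\\[12pt] 1+\sqrt{1+\dfrac{\log u}{\log(1/\delta)}}&\text{if }u\to+\infty.\end{cases}$$
*If $\delta$ is fixed and $\gamma=1/2+(\log\log n)^{-2}$, then $K_n\sim\sqrt{2\log\log n}$.*

An iterated logarithm, familiar from adaptive estimation of $\gamma$, thus appears just to the right of $1/2$, here with an exact constant. At $\gamma=1/2$ itself, the cost is bounded.

### 2.3 Attainable error bounds

One may wish to favour some values of $\rho$, or to use the same estimator at several confidence levels. Let $\mathcal I\subset(-\infty,0)$ and $\mathcal J\subset[1,\infty)$ be intervals, possibly reduced to points. Call a positive continuous function $r$ on $\mathcal I\times\mathcal J$ *attainable* if there is one sequence of estimators $T$ such that, for every $(\rho,\nu)\in\mathcal I\times\mathcal J$ and every $\varepsilon>0$,
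$$\sup_{F\in\mathcal F_n(\rho)}\mathbb P_F\Big(|\Delta_n(T)|>(1+\varepsilon)\,r(\rho,\nu)\sqrt{2x\log N}\Big)\le\delta^{\nu^2}\quad\text{for all large }n.\tag{3}$$

**Theorem 4.** *Assume that $\delta\to0$ and $d_n\log N\to0$. Then $r$ is attainable if and only if, for all $(\rho,\nu)$ and $(\rho',\nu')$ in $\mathcal I\times\mathcal J$,*
$$r(\rho,\nu)+r(\rho',\nu')\ \ge\ \frac{\nu+\nu'}{\sqrt{1-2\max(\rho,\rho')}} .\tag{4}$$

In Gaussian models, Cai and Low (2005) showed that comparisons between pairs of classes govern the rates of adaptation for linear functionals. Here such comparisons give the exact constants.

**Corollary 3.** *Under the assumptions of Theorem 4:*

*(i) For $\mathcal J=\{1\}$, $r$ is attainable if and only if, for some $a\ge0$,*
$$r(\rho,1)\ge\sqrt{\tau(\rho)}+\big|\sqrt{\tau(\rho)}-a\big|\qquad\text{for all }\rho\in\mathcal I .$$
*In particular, $\kappa\sqrt{\tau(\rho)}$ is attainable on $\mathcal I=(-\infty,0)$ if and only if $\kappa\ge2$.*

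*(ii) For $\mathcal J=[1,\infty)$, the function $r(\rho,\nu)=\nu\varphi(\rho)$ is attainable if and only if $\varphi\ge\sup_{\mathcal I}\sqrt\tau$ everywhere on $\mathcal I$.*

By (i), one has to guess the optimal constant $\sqrt{\tau(\rho)}$, and the error of the guess is added to it. Complete ignorance of $\rho$ costs exactly a factor 2. By (ii), an estimator that is sub-Gaussian at all the levels $\delta^{\nu^2}$ cannot adapt: on every class, its constant is at least that of the largest class. Devroye *et al.* (2016) found a related obstruction for estimators of a mean that do not depend on the confidence level.

## 3 An illustration

Consider the Burr distribution $1-F(v)=(1+v^{-2\rho_*})^{1/\rho_*}$, for which $\gamma=1/2$ and
$$\mathbb U(t)=\sqrt t\,\Big(1+\frac{t^{\rho_*}}{2\rho_*}+O(t^{2\rho_*})\Big).$$
For a suitable $M$, it belongs both to $\mathcal F_n(\rho_*)$ and to $\mathcal F_n^*(2\rho_*)$. For fixed $\delta$, Section 2.1 gives the following asymptotic variances of $\Delta_n/\sqrt{\log n}$, at the three exponents used by Deme *et al.* (2015).

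| $\rho_*$ | empirical CTE | $\widetilde{\mathbb C}(k_n(\rho_*))$ | $\widetilde{\mathbb C}^{LS}(k_n(2\rho_*))$ |
|---|---|---|---|
| $-0.75$ | $1$ | $2/5$ | $1/4$ |
| $-1$ | $1$ | $1/3$ | $1/5$ |
| $-1.5$ | $1$ | $1/4$ | $1/7$ |

The reduced-bias estimator, used with the correct exponent, has the smallest variance. The correction costs nothing to first order, and it allows a larger $k$.

Suppose next that $\gamma=1/2$, that $\delta\to0$, and that we only know $\rho\in[-1.5,-0.75]$. The cautious choice $k_n(-0.75)$ multiplies the optimal error by up to $\sqrt{8/5}\approx1.265$. By Corollary 2, the best possible factor is $2/(1+\sqrt{5/8})\approx1.117$.

These figures are limits, and our bounds on the neglected terms decrease only logarithmically. We make no claim about moderate sample sizes. Nor have we determined the exact cost of adaptation when $\delta$ is fixed and $u$ is bounded above.

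## 4 Proofs

The letter $C$ denotes constants that may change from line to line. Constants and the symbols $O$, $o$ are uniform over the class under consideration, and over $\rho$ in any given compact subset of $(-\infty,0)$. We write $\tau=\tau(\rho)$, $\sigma=\sigma_n(\rho)$ and $\omega=2d_n+1/\log N$. Then $1+|u|\le\omega\log N$ and $\omega\log\log N\to0$. Since $w/(1-e^{-w})\le1+w$ for $w>0$,
$$1+N^{\tau(2\gamma-1)}\le C\omega\sigma^2,\qquad 0\le\frac{\partial}{\partial\tau}\log\sigma^2\le u_++\frac1\tau .\tag{5}$$
The first inequality is what distinguishes the boundary. It will show that the extrapolated part of (1) contributes negligibly to the error.

**Lemma 1.** *Let $F\in\mathcal F_n(\rho)$, $k=k_n(\rho)$, $t=n/k$ and $T=\widetilde{\mathbb C}(k)$. Put*
$$\psi(v)=(v-Q(\alpha))_+-(v-\mathbb U(t))_+,\qquad W_n=\frac1{c\sqrt n}\sum_{i=1}^n\big(\psi(X_i)-\mathbb E\psi(X)\big).$$
*Then $W_n/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$ uniformly. Moreover, there is an $\eta_0>0$ such that, for large $n$ and every $y\ge x$ with $\eta:=\sqrt{y/k}\le\eta_0$, the following hold with probability at least $1-Ce^{-y}$:*

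*(a) $|H_0-\gamma|+|X_{n-k,n}/(ct^\gamma)-1|\le C\eta$;*

*(b) $|\Delta_n(T)-W_n|\le C\sigma\sqrt{\omega y}$;*

*(c) $|\Delta_n(T)|\le(1+C\sqrt\omega)\,\sigma\sqrt{2y}$.*

*Except for (a), the same holds for $T=\widetilde{\mathbb C}^{LS}(k)$ and $F\in\mathcal F_n^*(\rho)$, where $\rho_*\le\rho/2$.*

**Proof of Lemma 1.** By scale equivariance, take $c=1$. We treat both cases together, with $b=0$ in the first. Note that $t\sim N^\tau$ and $t^\rho\sim\sqrt{x/k}$. Hence $t^{2\rho_*}\le t^\rho\le C\eta$, and also $1/k\le\eta$.

Write $X_i=\mathbb U(1/\xi_i)$, where the $\xi_i$ are independent and uniform on $(0,1)$, with order statistics $\xi_{j,n}$. For $j\le k$, the variables $E_j=j\log(\xi_{j+1,n}/\xi_{j,n})$ are independent standard exponentials. The ratios $V_j=\xi_{j,n}/\xi_{k+1,n}$ are the order statistics of a uniform sample of size $k$. By the inequalities of Bernstein and of Dvoretzky, Kiefer and Wolfowitz, with probability at least $1-Ce^{-y}$ we have $\sup|F_n-F|\le C\sqrt{y/n}$, and each of
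$$|t\xi_{k+1,n}-1|,\qquad |t(1-F_n(\mathbb U(t)))-1|,\qquad\max_{j\le k}\Big|V_j-\frac jk\Big|,\qquad\Big|\frac1k\sum_{j\le k}\Big(\frac j{k+1}\Big)^\beta(E_j-1)\Big|$$
is at most $C\eta$, for $\beta\in\{0,-\rho_*\}$. We work on this event and study the terms of the error in turn.

*The extrapolated term.* For $s\ge t/2$, we have $\log\mathbb U(s)=\gamma\log s+bs^{\rho_*}+O(\eta)$. Therefore
$$X_{n-k,n}=t^\gamma\big(1+bt^{\rho_*}+O(\eta)\big)=\mathbb U(t)(1+O(\eta)),\tag{6}$$
and, uniformly in $j\le k$,
$$L_j:=\log\frac{X_{n-j+1,n}}{X_{n-k,n}}=-\gamma\log V_j+bt^{\rho_*}(V_j^{-\rho_*}-1)+O(\eta).$$
Summation by parts gives $H_\beta=\sum_{j\le k}a_jL_j$, where
$$0\le a_j=\frac{j^{1+\beta}-(j-1)^{1+\beta}}{k(k+1)^\beta}\le\frac{1+\beta}k .$$
In the same way,
$$-\sum_{j\le k}a_j\log V_j=\frac1k\sum_{j\le k}\Big(\frac j{k+1}\Big)^\beta E_j=\frac1{1+\beta}+O(\eta).$$
Next, $|V_j^{-\rho_*}-(j/k)^{-\rho_*}|\le C\eta\,(1+(j/k)^{-\rho_*-1})$, and the last factor has a bounded average over $j\le k$. Thus
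$$\sum_{j\le k}a_j(V_j^{-\rho_*}-1)=\int_0^1(s^{-\rho_*}-1)\,d(s^{1+\beta})+O(\eta)=\frac{\rho_*}{1+\beta-\rho_*}+O(\eta).$$
With $A=\rho_*bt^{\rho_*}$, we obtain
$$H_\beta=\frac\gamma{1+\beta}+\frac A{1+\beta-\rho_*}+O(\eta).$$
Together with (6), this proves (a) when $b=0$. In general it gives $\widehat A=A+O(\eta)$ and $\widehat\gamma^{LS}=\gamma+O(\eta)$. Substituting in (1) or (2), and using $t^{2\rho_*}=O(\eta)$, the extrapolated term inside the braces equals
$$t^{\gamma-1}\Big(\frac1{1-\gamma}+\frac{bt^{\rho_*}}{1-\gamma-\rho_*}+O(\eta)\Big).$$
Its target $\int_t^\infty\mathbb U(s)s^{-2}ds$ has the same expansion. Their difference is therefore $O(t^{\gamma-1}\eta)=O(t^{\gamma-1/2}\sqrt{y/n})$.

*The empirical term.* For any law with a finite mean and any $s\in(0,1)$,
$$\int_s^1Q=\min_v\{(1-s)v+\mathbb E(X-v)_+\},$$
and the minimum is attained at $Q(s)$ (Rockafellar and Uryasev, 2002). For the empirical law, the function being minimized is convex, with subgradient $F_n(v)-s$. Hence
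$$\int_s^1(Q_n-Q)=\frac1n\sum_{i=1}^n\big\{(X_i-Q(s))_+-\mathbb E(X-Q(s))_+\big\}-R_n(s),\tag{7}$$
where $0\le R_n(s)\le|Q_n(s)-Q(s)|\,|F_n(Q(s))-s|$. It follows that
$$\int_\alpha^{1-1/t}(Q_n-Q)=\frac{W_n}{\sqrt n}-R_n(\alpha)+R_n(1-1/t).$$
If $\eta_0$ is small, $Q_n(\alpha)$ lies between $Q(\alpha/2)$ and $Q((1+\alpha)/2)$, which are bounded. So $R_n(\alpha)=O(\sqrt{y/n})$. By (6), $R_n(1-1/t)=O(t^{\gamma-1}\eta^2)$. Altogether,
$$|\Delta_n(T)-W_n|\le C(1+t^{\gamma-1/2})\sqrt y,$$
and (b) follows from (5).

*The term $W_n$.* We have $0\le\psi\le Ct^\gamma$ and $\mathbb E\psi(X)=O(1)$. Since $(\mathbb U(s)-Q(\alpha))^2=s^{2\gamma}(1+O(s^{\rho/2}+s^{-\gamma}))$,
$$\operatorname{Var}\psi(X)=\int_1^ts^{2\gamma-2}ds+O(1+t^{2\gamma-1})=\sigma^2(1+O(\omega)).$$
Also $t^\gamma/(\sigma\sqrt n)=O(\sqrt{\omega/k})\to0$, so the Berry–Esseen theorem gives the uniform normal limit. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
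$$|W_n|\le\sqrt{2y\operatorname{Var}\psi(X)}+Ct^\gamma y/\sqrt n\le(1+C\sqrt\omega)\,\sigma\sqrt{2y}.$$
With (b), this proves (c). ∎

**Proof of Theorem 1.** It suffices to consider subsequences along which $\delta$ converges. If the limit is positive, apply Lemma 1(b) with $y=\omega^{-1/2}\to\infty$. Then $(\Delta_n(T)-W_n)/\sigma\to0$ uniformly in probability, and both assertions follow. If $\delta\to0$, apply Lemma 1(c) with $y=x+C_0$, where $C_0$ is a large constant, and use $z_\delta\sim\sqrt{2x}$. ∎

All the lower bounds rest on the next lemma.

**Lemma 2.** *For $\gamma\in\Gamma_n$, $\rho<0$ and large $n$, there are distributions $F_h\in\mathcal F_n(\rho)$, indexed by $|h|\le4\sqrt{x\log\log N}$, with $c=1$ and index $\gamma$. The law $F_0$ is the Pareto law $\mathbb U(t)=t^\gamma$. Writing $\mathbb P_h$ for the law of the sample, we have uniformly:*

*(a) $(1-\alpha)\sqrt n\,\big(\mathbb C_\alpha(F_h)-\mathbb C_\alpha(F_0)\big)=(1+o(1))\,h\sigma$.*

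*(b) If $h,p,q>0$ and an event $B$ satisfies $\mathbb P_0(B)\le e^{-q^2/2}\le1/2$ and $\mathbb P_h(B^c)\le e^{-p^2/2}\le1/2$, then $p+q\le(1+o(1))h+4$.*

*(c) For fixed $h$, $\log(d\mathbb P_h/d\mathbb P_0)=hZ_n-h^2/2+o_{\mathbb P_0}(1)$, where $Z_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ under $\mathbb P_0$.*

**Proof of Lemma 2.** Let $t=N^\tau$. On $(0,1)$ define $g(s)=(s^{-\gamma}-\mu)\mathbb 1_{\{s>1/t\}}$, where $\mu=O(1)$ is chosen so that $\int g=0$. By (5),
$$\|g\|^2:=\int_0^1g^2=\sigma^2+O(1)\sim\sigma^2 .$$
Put $\theta=h/(\sqrt n\|g\|)$. Since $t^{1/2-\rho}=\sqrt N$, (5) also gives
$$|\theta|\,t^{\gamma-\rho}=\frac{|h|}{\sqrt x}\,\frac{t^{\gamma-1/2}}{\|g\|}=O\big(\sqrt{\omega\log\log N}\big)=o(1).\tag{8}$$
In particular $\sup|\theta g|\to0$. Let $F_h$ be the law of $\xi^{-\gamma}$, where $\xi$ has density $1+\theta g$ and distribution function $G$. By (8),
$$|G(s)-s|\le C|\theta|s^{1-\gamma}\mathbb 1_{\{s>1/t\}}\le o(1)\,s^{1-\rho}.$$
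If $G(s)=1/v$, the function $\mathbb U$ of $F_h$ satisfies $\mathbb U(v)v^{-\gamma}=(G(s)/s)^\gamma=1+o(1)v^\rho$. Hence $F_h\in\mathcal F_n(\rho)$ for large $n$.

(a) The means of $F_h$ and $F_0$ differ by $\theta\int s^{-\gamma}g(s)\,ds=\theta\|g\|^2$. Since $|G(s)-s|\le C|\theta|$, their quantile functions differ by $O(|\theta|)$ on $(0,\alpha]$. The left-hand side of (a) is thus $\sqrt n\,\theta(\|g\|^2+O(1))=(1+o(1))h\sigma$.

(b) By continuity, there is an $h_*\in[0,h]$ with $\mathbb P_{h_*}(B)=1/2$. Let $h'\in\{0,h\}$ and $\Lambda=\log(d\mathbb P_{h_*}/d\mathbb P_{h'})$, and let $\theta_*,\theta'$ correspond to $h_*,h'$. Under $\mathbb P_{h_*}$, $\Lambda$ is a sum of $n$ independent copies of $-\log(1+R)$, where
$$R=\frac{(\theta'-\theta_*)g(\xi)}{1+\theta_*g(\xi)},\qquad\mathbb ER=0,\qquad n\mathbb ER^2=(1+o(1))(h'-h_*)^2,\qquad\sup|R|\to0 .$$
So $\mathbb E\Lambda\le\zeta^2/2$ and $\operatorname{Var}\Lambda\le\zeta^2$ for some $\zeta=(1+o(1))|h'-h_*|$. By Chebyshev's inequality, $\Lambda\le\zeta^2/2+2\zeta$ with probability at least $3/4$. Every event of $\mathbb P_{h_*}$-probability $1/2$ therefore has $\mathbb P_{h'}$-probability at least
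$$\tfrac14e^{-\zeta^2/2-2\zeta}\ge e^{-(\zeta+2)^2/2}.$$
Applied to $B$ with $h'=0$, this gives $q\le(1+o(1))h_*+2$. Applied to $B^c$ with $h'=h$, it gives $p\le(1+o(1))(h-h_*)+2$. Adding the two bounds proves (b).

(c) Take $Z_n=\sum_ig(\xi_i)/(\sqrt n\|g\|)$. Since $\sup|g|/(\sqrt n\|g\|)\to0$, $Z_n$ is asymptotically standard normal and $\sum_i\theta^2g^2(\xi_i)\to h^2$ in probability. A Taylor expansion of $\sum_i\log(1+\theta g(\xi_i))$ completes the proof. ∎

In the lower bounds below, we write $S=(1-\alpha)\sqrt n\,(T-\mathbb C_\alpha(F_0))$. Note that $F_0$ belongs to every class $\mathcal F_n(\rho)$.

**Proof of Theorem 2.** Suppose that some estimators violate the conclusion along a subsequence. We may assume that $\delta$ converges along it.

If $\delta\to0$, take $h=(2-\varepsilon)z_\delta$ and $B=\{S>(1-\varepsilon)z_\delta\sigma\}$. Then $\mathbb P_0(B)\le\delta$ and, by Lemma 2(a), $\mathbb P_h(B^c)\le\delta$. Lemma 2(b) gives $2\sqrt{2x}\le(1+o(1))h+4$, which contradicts $z_\delta\sim\sqrt{2x}\to\infty$.

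If $\delta\to\delta_\infty>0$, we use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under the expansion in Lemma 2(c), it states that any statistics $S_n'$ satisfy, for every $a>0$,
$$\sup_{\mathcal H\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}\ \mathbb P_h(|S_n'-h|>a)\ge2(1-\Phi(a)).$$
Take $S_n'=S/\sigma$ and $a=(1-\varepsilon/2)z_{\delta_\infty}$. By Lemma 2(a) and our supposition, the left-hand side is at most $\delta_\infty$. The right-hand side is larger, a contradiction. ∎

**Proof of Corollary 1.** The second limit follows from Theorem 1, since $\sigma^2\sim\tau\log n$. For the first, use (7) at $s=\alpha$, where $R_n(\alpha)=O_{\mathbb P}(n^{-1/2})$. The second moment of $(X-Q(\alpha))_+$ truncated at $v$ is equivalent to $2c^2\log v$. This variable therefore belongs to the domain of attraction of the normal law, with norming constants $c\sqrt{n\log n}$. ∎

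**Proof of Theorem 3.** Put $p=\sqrt{2x}$ and $q=\sqrt{2(x+\ell)}$. Then $q\to\infty$ and $q/2\le K_n\le p+q\le2q$. For large $n$ we have $\ell\le\log\log N$, so $p+q\le4\sqrt{x\log\log N}$.

*Upper bound.* Fix $\rho$ and $F\in\mathcal F_n(\rho)$. When $|\widehat u-u|<1/2$, the integer $m$ takes one of at most two values, which are determined by $F$ and $n$. The corresponding deterministic grids have at most $8De^\ell$ points in total.

Apply Lemma 1 with $y=x+\ell+C_0$ at all points of these grids that are at least $\rho$. Apply it also with $y=x+C_0$ at the first such point of each grid. If the constant $C_0=C_0(D)$ is large enough, all the conclusions hold together with probability at least $1-\delta$. We work on this event.

Lemma 1(a) at $\overline\rho$ holds with $\eta\log N\to0$. It gives $\widehat u-u=o(1)$ and $\widehat c/c=1+o(1)$. So the random grid is one of the two above, and $\widehat\sigma_n$, $\widehat K_n$ and $x+\widehat\ell$ are uniformly equivalent to their true values.

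Let $\lambda=1+1/D$, $\sigma_i=\sigma_n(\rho_i)$ and $e_i=\Delta_n(\widetilde{\mathbb C}_i)$. In the units of $\Delta_n$, the half-width $w_i$ becomes $w_i'=(\widehat b_i-\widehat a)_+$, where
$$\widehat b_i=(\lambda+o(1))\,q\sigma_i,\qquad\widehat a=(\lambda+o(1))\,K_n\sigma_0 .$$
Let $j$ be the first index with $\rho_j\ge\rho$. For large $n$, Lemma 1(c) gives
$$|e_j|\le(p+o(q))\,\sigma_j,\qquad |e_i|\le\widehat b_i\quad(i\ge j).$$
The projection of a number $v$ onto $[e-w,e+w]$ has absolute value at most $|e|+w$, and also at most $\max(|v|,|e|-w)$. Use the first bound at step $j$. Use the second at each later step, where $|e_i|-w_i'\le\widehat a$. This yields
$$|\Delta_n(T_m)|\le\max\big(|e_j|+w_j',\ \widehat a\big).$$
If $w_j'=0$, then $|e_j|\le\widehat b_j\le\widehat a$. Otherwise,
$$|e_j|+w_j'\le\lambda\big\{(p+q)\sigma_j-K_n\sigma_0\big\}+o(q\sigma_j).$$
Since $p+q=K_n(1+\sigma_0/\sigma_m)$ and $\sigma_j\le\sigma_m$, the term in braces is at most $K_n\sigma_j$. In both cases $|\Delta_n(T_m)|\le(\lambda+o(1))K_n\sigma_j$.

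Finally, the mesh of the grid in $\tau$ is at most $2/(D(1+u_+))$. By (5), $\sigma_j\le\sigma_n(\rho)\exp\{1/(D\tau(\underline\rho))\}$. Taking $D$ large proves (i).

*Lower bound.* Suppose that estimators with the constant $1-\varepsilon$ exist along a subsequence. We may assume that, along it, $u$ is bounded above or tends to $+\infty$. Put $h=(1-\varepsilon/2)(p+q)$.

If $u$ is bounded above, then $q\sim p\to\infty$. Use the family of Lemma 2 for $\overline\rho$, and let $B=\{S>(1-\varepsilon)K_n\sigma_n(\underline\rho)\}$. Since $F_0\in\mathcal F_n(\underline\rho)$, we have $\mathbb P_0(B)\le\delta$. The identity
$$K_n\sigma_n(\underline\rho)+K_n\sigma_n(\overline\rho)=(p+q)\,\sigma_n(\overline\rho)$$
and Lemma 2(a) show that $\mathbb P_h(B^c)\le\delta$. Lemma 2(b) gives $2p\le(1+o(1))h+4$, a contradiction.

If $u\to+\infty$, we use many alternatives, as Carpentier and Kim (2015) do for the estimation of $\gamma$. Fix $L$ with $e^{L/2}>8/\varepsilon$, and put
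$$\tau_j=\tau(\underline\rho)+\frac{jL}u,\qquad 0\le j\le J=\Big\lfloor\frac{(\tau(\overline\rho)-\tau(\underline\rho))\,u}{L}\Big\rfloor .$$
Let $\sigma_j$ now denote the value of $\sigma_n$ corresponding to $\tau_j$. Then
$$\frac{\sigma_j^2}{\sigma_{j-1}^2}=\frac{e^{u\tau_j}-1}{e^{u\tau_{j-1}}-1}\ge e^L .$$
Consequently the events
$$B_j=\big\{\tfrac\varepsilon4(p+q)\sigma_j\le S\le2(p+q)\sigma_j\big\},\qquad1\le j\le J,$$
are disjoint. They are all contained in $\{S>K_n\sigma_0\}$, which has $\mathbb P_0$-probability at most $\delta$. So $\mathbb P_0(B_j)\le\delta/J$ for some $j$.

Take the family of Lemma 2 corresponding to this $\tau_j$. Lemma 2(a) and the bound $K_n\le p+q$ give $\mathbb P_h(B_j^c)\le\delta$. Since $\log J=\ell+O(1)$, Lemma 2(b) gives $p+q\le(1+o(1))h+O(1)$. This is again a contradiction. ∎

**Proof of Theorem 4.** Here $\sigma_n^2(\rho)\sim\tau(\rho)\log N$ uniformly on $\Gamma_n$.

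*Necessity.* Let $\rho\le\rho'$, and write $r=r(\rho,\nu)$ and $r'=r(\rho',\nu')$. Use the family of Lemma 2 for $\rho'$, with
$$h=(1+2\varepsilon)\frac{(r+r')\sqrt{2x}}{\sqrt{\tau(\rho')}},\qquad B=\big\{S>(1+\varepsilon)r\sqrt{2x\log N}\big\}.$$
By (3) and Lemma 2(a), $\mathbb P_0(B)\le\delta^{\nu^2}$ and $\mathbb P_h(B^c)\le\delta^{\nu'^2}$. Lemma 2(b) gives $(\nu+\nu')\sqrt{2x}\le(1+o(1))h+4$. Letting $n\to\infty$ and then $\varepsilon\to0$ yields (4).

*Sufficiency.* Fix $\varepsilon>0$ and a compact rectangle in $\mathcal I\times\mathcal J$. Choose a finite product grid in it which contains the upper right corner. Take the grid so fine that rounding both coordinates upwards multiplies $r$ by at most $1+\varepsilon$. Compute $\widehat c$ as in Section 2.2, at the largest grid value of $\rho$, and put
$$\widehat s=(1+\varepsilon)\frac{\widehat c\,\sqrt{2x\log N}}{(1-\alpha)\sqrt n}.$$
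Following Goldenshluger and Nemirovski (1997), we intersect confidence intervals. For a grid point $(\rho,\nu)$, let
$$\mathcal B(\rho,\nu)=\bigcap_{\rho''\ge\rho}\Big\{v:\ \big|v-\widetilde{\mathbb C}(k_n(\rho''))\big|\le\nu\sqrt{\tau(\rho'')}\;\widehat s\Big\},$$
where $\rho''$ runs over the grid. Define
$$T=\max_{(\rho,\nu):\ \mathcal B(\rho,\nu)\ne\emptyset}\big\{\max\mathcal B(\rho,\nu)-r(\rho,\nu)\,\widehat s\big\}.$$

Let $(\rho,\nu)$ be a grid point and $F\in\mathcal F_n(\rho)$. Apply Lemma 1 with $y=\nu^2x+C_0$ at each grid value $\rho''\ge\rho$, where $C_0$ is a large constant. For large $n$, with probability at least $1-\delta^{\nu^2}$, we have $\widehat c/c=1+o(1)$ and $\mathbb C_\alpha\in\mathcal B(\rho,\nu)$. On this event, $T\ge\mathbb C_\alpha-r(\rho,\nu)\widehat s$.

For the opposite inequality, let $(\rho',\nu')$ attain the maximum defining $T$, and put $\rho''=\max(\rho,\rho')$. Compare both $\mathbb C_\alpha$ and $\max\mathcal B(\rho',\nu')$ with $\widetilde{\mathbb C}(k_n(\rho''))$. By (4),
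$$T-\mathbb C_\alpha\le\big\{(\nu+\nu')\sqrt{\tau(\rho'')}-r(\rho',\nu')\big\}\,\widehat s\le r(\rho,\nu)\,\widehat s .$$
Rounding upwards enlarges the class and lowers the permitted error probability. Hence (3) holds for large $n$, uniformly on the rectangle, with $(1+\varepsilon)^3$ in place of $1+\varepsilon$.

To finish, take increasing compact rectangles that exhaust $\mathcal I\times\mathcal J$, with $\varepsilon=1/i$ for the $i$-th. The $i$-th estimator satisfies its bound for $n\ge n_i$, where the $n_i$ may be taken strictly increasing. Using it for $n_i\le n<n_{i+1}$ gives the required sequence. ∎

**Proof of Corollary 3.** (i) If (4) holds, let $a=\inf_{\mathcal I}r(\cdot,1)$. Then $r(\cdot,1)\ge\max(a,2\sqrt\tau-a)=\sqrt\tau+|\sqrt\tau-a|$. Conversely, this inequality gives, for $\rho\le\rho'$,
$$r(\rho,1)+r(\rho',1)\ge a+\big(2\sqrt{\tau(\rho')}-a\big),$$
which is (4). For the last assertion, take $a=0$ when $\kappa\ge2$. For the converse, let $\rho\to-\infty$ in (4).

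(ii) In (4), take $\nu'=1$, divide by $\nu$ and let $\nu\to\infty$. This gives $\varphi(\rho)\ge\sqrt{\tau(\rho')}$ for all $\rho,\rho'\in\mathcal I$. The converse is immediate. ∎
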